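\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\bs}{\boldsymbol}
\newcommand{\F}{\mathbb{F}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Cu}{C_{\mathrm{up}}}
\newcommand{\Cd}{C_{\mathrm{down}}}
\newcommand{\LP}{\mathrm{LP}}

\begin{document}

\title{Exact Uplink and Downlink Loads of Multi-Server Secure Aggregation with Unreliable Links}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In multi-server federated learning, each of $E$ clients needs the sum of all local gradients and talks only to $H$ servers, over links of which up to $s<H/2$ per client fail. Any $T_h$ semi-honest servers must learn nothing, not even the sum, and colluding clients must learn nothing beyond the sum. Liang, Li, Ding and Wu bounded the minimum uplink and downlink loads of this problem and stated that the former equals $H/(H-2s-T_h)$. We determine each of the two minima exactly, for clients with arbitrarily correlated keys and gradients of suitable length. Aggregation is possible if and only if $T_h<H-s$. The minimum uplink load is $H/\min\{H-2s,\ H-s-T_h+(E-1)(H-2s-T_h)^+\}$, so the earlier lower bound fails under the privacy definition for which it was stated. The minimum downlink load is the worst-case value of a linear program, and equals $(H-s)/\min\{H-2s,\ H-s-T_h\}$ if $T_h\ge s$ or $E>H-s$. We also determine both minima when the servers know the keys of some clients, which includes a setting where the earlier lower bounds are valid. Finally, if no keys are exposed and $E>H-s$, time sharing within one family of Lagrange codes comes within a factor of $2$ of every achievable pair of loads.
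\end{abstract}

\begin{IEEEkeywords}
Coded computing, federated learning, straggling links, secure aggregation, correlated keys
\end{IEEEkeywords}

\section{Introduction}

In federated learning (FL), clients train a common model by repeatedly adding up gradients computed on their own data. A gradient can reveal the data behind it, so secure aggregation protocols hide the individual terms of the sum, typically with masks that cancel \cite{bonawitz}. When several servers share the work, two more guarantees become possible. The protocol can survive the loss of some links, and the sum itself can be hidden from small groups of servers.

Coding against straggling links was studied without privacy by Prakash \emph{et al.} \cite{prakash}, in a network where helpers relay the gradients to one master. Further trade-offs were obtained with pyramid codes \cite{sasidharan} and layered MDS codes \cite{krishnan}. Lu \emph{et al.} \cite{lu} found the capacity of a private version in which the helpers can talk to each other. For fixed and known networks, Zhang \emph{et al.} \cite{zhang} and Xu \emph{et al.} \cite{xu} showed that correlated keys can give privacy against relays at the cut-set communication cost. Sun \cite{sun} considered a single server that must not learn the sum, and Li \emph{et al.} \cite{li} considered interconnected servers with each client attached to just one of them.

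The problem treated here was formulated by Liang, Li, Ding and Wu \cite{liang}. (See also \cite{liangj}; all statements that we quote are those of \cite{liang}.) There are $E$ clients and $H$ servers that do not communicate with each other. Each client loses up to $s$ links, which it does not know in advance, and up to $T_h$ servers collude. The main theorem of \cite{liang} states that the minimum loads satisfy
\begin{equation}\label{old}
\frac{H}{H-2s-T_h}\le \Cu^*\le \Cu^{\mathrm{LCM}},\qquad
\frac{H-2s}{H-2s-T_h}\le \Cd^*\le \Cd^{\mathrm{LCM}},
\end{equation}
where the upper bounds come from a scheme called Lagrange Coding with Mask (LCM). With one server per group, LCM meets the first lower bound, and its downlink bound grows linearly in $E$. It is also stated in \cite{liang} that $T_h<H-2s$ is necessary.

In this paper we replace \eqref{old} by equalities. The true values can lie below the lower bounds in \eqref{old}. In LCM every client hides its whole masked gradient from any $T_h$ servers. After masking, however, the only secret left is the sum. It is enough that each client hide a subspace, provided that these subspaces together span the whole space. Clients that use different codes can therefore share the cost of privacy.

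Our contributions are as follows.
\begin{itemize}
\item Under the threat model of \cite{liang}, where the keys of the clients may be correlated, we show that the collusion limit is $T_h<H-s$, and we determine $\Cu^*$ and $\Cd^*$ for all parameters. The downlink load is given by a linear program, which we solve when $T_h\ge s$ or $E>H-s$. For $T_h<H-2s\le E$ the uplink load is $H/(H-2s)$, the same as without privacy, and the pairwise keys of LCM suffice to attain it.
\item We determine both loads in a stronger model where the colluding servers also know the keys of $T_x\ge1$ clients. For $T_x=E-1$ the lower bounds in \eqref{old} hold. In that case the downlink load is $(H-s)/(H-2s-T_h)$ when $E>H-s$, which closes the gap left by \eqref{old}.
\item We construct a family of schemes that trades one load for the other. Its uplink-optimal member has downlink load $H-s$ for every $E$. Under the threat model of \cite{liang} and for $E>H-s$, the family determines the whole trade-off within a factor of $2$.
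\end{itemize}
The lower bounds apply to linear and nonlinear protocols alike.

\section{Problem Setup}

\subsection{Federated Learning with Multiple Servers}
There are $E\ge2$ clients and $H$ servers, and $0\le s<H/2$. We write $[E]=\{1,\dots,E\}$, $x^+=\max\{x,0\}$ and
\[
n\triangleq H-s,\qquad k\triangleq H-2s .
\]
Client $t$ holds a gradient $\bs g_t\in\F^p$, where $\F$ is a finite field, and every client wants $\bs g_D=\sum_t\bs g_t$. The gradients are independent and uniform; only the converse uses this. Client $t$ also holds a key $\bs r_t$, which includes its private randomness. The keys are jointly independent of the gradients and may be correlated with one another. A set used as an index denotes a tuple, as in $\bs g_{\cX}=(\bs g_t)_{t\in\cX}$. Entropy is written $\mathsf H$ and is taken to base $|\F|$.

\subsection{Network Model}
A straggling pattern is a tuple $m=(A_1,\dots,A_E)$, where $A_t\subseteq[H]$ is the set of $n$ servers connected to Client $t$. Thus any two clients have at least $k$ servers in common. Let $\Omega(s)$ be the set of all patterns. If fewer links fail, the extra links can be ignored, since our privacy proofs let a server see everything addressed to it.

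Without knowing $m$, Client $t$ computes from $(\bs g_t,\bs r_t)$ a message $\bs c_{t,j}$ of $q_t^j$ symbols for each Server $j$. Server $j$ receives $\mathbf u^{j,m}=(\bs c_{t,j})_{t:\,j\in A_t}$. If $j\in A_i$, it sends Client $i$ a function $W_i^{j,m}$ of $\mathbf u^{j,m}$, consisting of $d_i^{j,m}$ symbols. As in \cite{liang}, this function may depend on $m$, and we require
\begin{equation}\label{dec}
\mathsf H\big(\bs g_D\mid (W_i^{j,m})_{j\in A_i}\big)=0\qquad\text{for all }i\in[E],\ m\in\Omega(s).
\end{equation}

\subsection{Privacy Leakage}
All nodes are semi-honest. Colluding clients can read everything stored at the servers connected to them.

\begin{definition}\label{priv}
Let $0\le T_x\le E-1$. A protocol is $(T_h,T_c,T_x)$-private if the following hold for every $m\in\Omega(s)$.
\begin{enumerate}
\item For all $\cT\subseteq[H]$ and $\cX\subseteq[E]$ with $|\cT|\le T_h$ and $|\cX|\le T_x$,
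\begin{equation}\label{P1}
I\big(\bs g_{[E]\setminus\cX};\mathbf u^{\cT,m}\mid \bs g_{\cX},\bs r_{\cX}\big)=0 .
\end{equation}
\item For all $\mathcal C\subseteq[E]$ with $|\mathcal C|\le T_c$, writing $\mathcal J=\bigcup_{t\in\mathcal C}A_t$,
\begin{equation}\label{P2}
I\big(\bs g_{[E]\setminus\mathcal C};\mathbf u^{\mathcal J,m},\bs r_{\mathcal C}\mid \bs g_{\mathcal C},\bs g_D\big)=0 .
\end{equation}
\end{enumerate}
\end{definition}

The case $T_x=0$ is exactly Definition 1 of \cite{liang}. The parameter $T_x$ counts the clients whose gradients and keys are exposed to the servers, as in the relay security condition of \cite{xu}.

\begin{remark}\label{keys}
LCM uses correlated keys, and for $E\ge3$ and $T_c\ge1$ every protocol must do so. Suppose that the keys are independent, and condition on $\mathbf u^{A_i,m}$. The gradients remain independent, and by \eqref{dec} their sum is constant, so each of them is constant. The left side of \eqref{P2} for $\mathcal C=\{i\}$ then equals $(E-2)p>0$.
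\end{remark}

\subsection{Problem Formulation}
A protocol is \emph{admissible} if it satisfies \eqref{dec} and is $(T_h,T_c,T_x)$-private.

\begin{definition}
The communication loads of a protocol are
\[
\Cu=\max_{t}\frac1p\sum_{j\in[H]}q_t^j,\qquad
\Cd(m)=\max_i\frac1p\sum_{j\in A_i}d_i^{j,m},\qquad
\Cd=\max_{m}\Cd(m).
\]
\end{definition}

Following \cite{liang}, the minimum loads are $\Cu^*=\inf\Cu$ and $\Cd^*=\max_m\inf\Cd(m)$. The infima are over admissible protocols and over $p$. We will see that $\Cd^*$ also equals $\inf\Cd$. Our lower bounds hold for every $p$. Our schemes work over every finite field whenever $p$ is a multiple of an integer that depends only on the other parameters.

\section{Main Results}

We begin with the number of colluding servers that can be tolerated. None of the results in this section depends on $T_c$.

\begin{lemma}\label{feas}
For $T_x=0$, an admissible protocol exists if and only if $T_h<n$. For $T_x\ge1$, one exists if and only if $T_h<k$.
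\end{lemma}
\begin{proof}
Necessity is shown in Appendix \ref{conv}, and sufficiency in Section \ref{lcl}.
\end{proof}

From now on we assume the condition of Lemma \ref{feas}. Seen from the receiving Client $i$, a pattern is described by the sets $B_t=A_t\cap A_i$. After relabeling, these form a \emph{profile}: a tuple $\cB=(B_1,\dots,B_E)$ of subsets of $[n]$ with $B_1=[n]$ and $|B_t|\ge k$. For $d\in\mathbb R_{\ge0}^n$ write $d(B)=\sum_{j\in B}d_j$. Let $\LP(\cB)$ be the minimum of $d([n])$ subject to
\begin{align}
d(B_t)&\ge1 &&\text{for all }t\in[E],\label{lp1}\\
d\Big(\Big(\bigcup\nolimits_{t\notin\cX}B_t\Big)\setminus\cT\Big)&\ge1 &&\text{for all }|\cX|\le T_x,\ |\cT|\le T_h.\label{lp2}
\end{align}

The first theorem concerns the threat model of \cite{liang}.

\begin{theorem}\label{th1}
Let $T_x=0$ and $T_h<n$. Then
\[
\Cu^*=\frac{H}{\min\{k,\ n-T_h+(E-1)(k-T_h)^+\}},\qquad \Cd^*=\max_{\cB}\LP(\cB).
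\]
If $T_h\ge s$ or $E>n$, then
\[
\Cd^*=\frac{n}{\min\{k,\ n-T_h\}} .
\]
\end{theorem}

The second theorem allows exposed keys.

\begin{theorem}\label{th2}
Let $1\le T_x\le E-1$ and $T_h<k$. Then
\[
\Cu^*=\frac{H}{\min\{k,\ (E-T_x)(k-T_h)\}},\qquad \Cd^*=\max_{\cB}\LP(\cB).
\]
If $E>n$, then $\Cd^*=\max\{n/k,\ k/(k-T_h)\}$ for $T_x=1$, and $\Cd^*=n/(k-T_h)$ for $T_x=E-1$.
\end{theorem}

\begin{proof}[Proof of Theorems \ref{th1} and \ref{th2}]
The lower bounds are proved in Appendix \ref{conv}. The uplink loads are attained by the case $b=1$ of Theorem \ref{th3} below, and the downlink loads by the scheme of Section \ref{lps}. The linear program is evaluated in Appendix \ref{eval}.
\end{proof}

\begin{remark}
For every $1\le T_h<k$, the uplink load in Theorem \ref{th1} is smaller than the lower bound in \eqref{old}, by a factor of up to $k$. The downlink bound in \eqref{old} fails as well, for instance when $1\le s\le T_h<k$. Example 1 gives an uplink counterexample that can be checked by hand.

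The reason is that the converse in \cite{liang} applies server privacy after conditioning on the gradients and keys of all clients but one. That is \eqref{P1} with $T_x=E-1$, which does not follow from the case $T_x=0$ when the keys are correlated. Theorem \ref{th2} shows that the uplink load of LCM is indeed optimal for $T_x=E-1$. The argument for $T_h<k$ in \cite{liang} omits the receiver's own upload, which reaches $n$ of its servers and can carry key material.
\end{remark}

\begin{remark}
Condition \eqref{dec} does not let Client $i$ use $(\bs g_i,\bs r_i)$ for decoding. Allowing this changes neither Lemma \ref{feas} nor Theorem \ref{th2} when $T_x\ge1$. When $T_x=0$, it makes the loads for every $T_h$ equal to those of Theorem \ref{th1} at $T_h=0$. Both claims are verified at the end of Appendix \ref{conv}.
\end{remark}

We next consider both loads of a single protocol. Put $b^*=\min\{k,n-T_h\}$ if $T_x=0$, and $b^*=k-T_h$ if $T_x\ge1$. For $b\in[b^*]$ put $k_b=k-b+1$ and
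\begin{equation}\label{kappa}
\kappa_b=\begin{cases}
\min\{k_b,\ n-T_h+(E-1)(k_b-T_h)^+\}, & T_x=0,\\
\min\{k_b,\ (E-T_x)(k_b-T_h)\}, & T_x\ge1 .
\end{cases}
\end{equation}
All these numbers are positive integers.

\begin{theorem}\label{th3}
For every $b\in[b^*]$ there is an admissible protocol with $(\Cu,\Cd)=(H/\kappa_b,\ n/b)$. It uses only pairwise keys and private randomness if $T_x\ge1$ or $\kappa_b\le E(k_b-T_h)$. Otherwise it also uses one key common to all clients.
\end{theorem}
\begin{proof}
See Section \ref{lcl}.
\end{proof}

The choice $b=1$ attains $\Cu^*$. The choice $b=b^*$ attains the closed form for $\Cd^*$ in Theorem \ref{th1}, and the one for $T_x=E-1$ in Theorem \ref{th2}.

\begin{corollary}\label{cor}
Let $T_x=0$ and $T_h<n$.
\begin{enumerate}
\item If $T_h\ge k$ and $2(n-T_h)\le k+1$, then one protocol attains both $\Cu^*=H/(n-T_h)$ and $\Cd^*=n/(n-T_h)$.
\item Let $E>n$. For any admissible protocol with loads $(\Cu,\Cd)$, time sharing between at most two protocols of Theorem \ref{th3} gives loads at most $(2\Cu,2\Cd)$.
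\end{enumerate}
\end{corollary}
\begin{proof}
See Appendix \ref{corproof}.
\end{proof}

\section{Secure Aggregation Schemes}

We work over a sufficiently large finite extension $\K$ of $\F$. Grouping symbols of $\F$ into symbols of $\K$ preserves sums and loads. Each scheme is described for one block $\bs g_t\in\K^L$, and different blocks use independent keys.

\subsection{Masked Linear Encoders}\label{mle}
Both of our schemes encode in the following way. Each pair of clients $t<t'$ shares a uniform vector $\bs s_{tt'}\in\K^L$. As in \cite{bonawitz,liang}, Client $t$ forms
\begin{equation}\label{mask}
\bs y_t=\bs g_t+\sum_{t'>t}\bs s_{tt'}-\sum_{t'<t}\bs s_{t't},
\end{equation}
so that $\sum_t\bs y_t=\bs g_D$. All clients share a uniform element $\bs z$ of a vector space $\mathcal Z$, which may be $\{0\}$. Client $t$ has a public vector space $\mathcal V_t$ and a public linear map $\phi_t:\mathcal V_t\times\mathcal Z\to\K^L$ such that $\phi_t(\cdot,0)$ is onto. It draws $\bs h_t$ uniformly from the solutions of
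\begin{equation}\label{solve}
\phi_t(\bs h_t,\bs z)=\bs y_t ,
\end{equation}
by adding a private uniform element of $\ker\phi_t(\cdot,0)$ to a fixed solution. Each message $\bs c_{t,j}$ is a linear function of $(\bs h_t,\bs z)$. The key $\bs r_t$ consists of $\bs z$, the masks of Client $t$ and its kernel element. All spaces are finite-dimensional, and all the random choices are independent.

\begin{lemma}\label{sec}
A masked linear encoder satisfies \eqref{P2} for every $\mathcal C$. It satisfies \eqref{P1} for a pair $(\cT,\cX)$ if, for every $\bs\delta\in\K^L$, there are $\bs\Delta_t\in\mathcal V_t$ for $t\notin\cX$, and $\bs\zeta\in\mathcal Z$, such that
\begin{enumerate}
\item $\sum_{t\notin\cX}\phi_t(\bs\Delta_t,\bs\zeta)=\bs\delta$;
\item for $t\notin\cX$, the pair $(\bs\Delta_t,\bs\zeta)$ produces the zero message from Client $t$ to every server in $\cT$;
\item $\bs\zeta=0$ if $\cX\neq\emptyset$.
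\end{enumerate}
These conclusions persist when several such encoders, with independent keys, are applied to the same or to different blocks.
\end{lemma}
\begin{proof}
See Appendix \ref{secproof}.
\end{proof}

\subsection{Lagrange Coding with Client-Specific Labels}\label{lcl}
We now prove Theorem \ref{th3}. The uploads are polynomial evaluations, as in Lagrange coded computing \cite{lcc} and LCM. The servers weight them by polynomials that vanish on the failed links, a device from gradient coding \cite{ye,jahani}. Unlike in LCM, each client has its own rule for reading its masked gradient from its polynomials.

Fix $b\in[b^*]$, and let $a=\kappa_b$ and $L=ab$. We view a block as an $a\times b$ array with entries indexed by $(e,l)$. The scheme runs in \emph{pairwise mode} if
\begin{equation}\label{pair}
a\le (E-T_x)(k_b-T_h),
\end{equation}
and in \emph{common-key mode} otherwise. By \eqref{kappa}, common-key mode occurs only for $T_x=0$.

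Let $\cP_r$ be the space of polynomials over $\K$ of degree less than $r$, with $\cP_r=\{0\}$ for $r\le0$. Choose distinct points $\alpha_j$ $(j\in[H])$ and $\beta_{e,l}$ in $\K$, and vectors $\bs\lambda_{t,e,l}\in\K^b$. The \emph{label} that Client $t$ gives to a tuple $\bs f\in\cP_n^b$ is the array $\Phi_t(\bs f)$ with entries
\[
\Phi_t(\bs f)_{e,l}=\bs\lambda_{t,e,l}\cdot\bs f(\beta_{e,l}).
\]
In common-key mode we require that, for some vectors $\bs\mu_e\in\K^b$,
\begin{equation}\label{mu}
\sum_{t\in[E]}\bs\lambda_{t,e,l}=\bs\mu_e\qquad\text{for all }e\in[a],\ l\in[b].
\end{equation}

\begin{lemma}\label{lab}
If $\K$ is large enough, these parameters can be chosen so that the following hold.
\begin{enumerate}
\item Each $\Phi_t$ maps $\cP_{k_b}^b$ onto $\K^{a\times b}$.
\item For all $\cT$ and $\cX$ with $|\cT|=T_h$ and $|\cX|=T_x$, the following linear map $\Gamma$ is onto $\K^{a\times b}$. Put $Q(x)=\prod_{j\in\cT}(x-\alpha_j)$. In pairwise mode,
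\[
\Gamma\big((\bs v_t)_{t\notin\cX}\big)=\sum_{t\notin\cX}\Phi_t(Q\bs v_t),\qquad \bs v_t\in\cP_{k_b-T_h}^b .
\]
In common-key mode,
\[
\Gamma(\bs v_1,\dots,\bs v_E)=\sum_{t=1}^E\Phi_t(Q\bs v_1)+\sum_{t=2}^E\Phi_t(Q\bs v_t),\qquad \bs v_1\in\cP_{n-T_h}^b,\quad \bs v_2,\dots,\bs v_E\in\cP_{k_b-T_h}^b .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{labproof}.
\end{proof}

\textbf{Encoding at the clients:} Take $\mathcal V_t=\cP_{k_b}^b$ and $\phi_t(\bs h,\bs z)=\Phi_t(\bs h+\bs z)$. Take $\mathcal Z=\{0\}$ in pairwise mode and $\mathcal Z=\cP_n^b$ in common-key mode. By part 1 of Lemma \ref{lab}, Client $t$ can solve \eqref{solve}. It obtains $\bs f_t=\bs h_t+\bs z$ with $\Phi_t(\bs f_t)=\bs y_t$, and sends $\bs f_t(\alpha_j)\in\K^b$ to Server $j$. Hence $\Cu=Hb/(ab)=H/\kappa_b$.

\textbf{Aggregation:} Fix a pattern and a receiving Client $i$. For $t\ne i$ and $e\in[a]$, choose $\bs\psi_{t,e}\in\cP_{s+b}^b$ with
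\begin{equation}\label{psi}
\bs\psi_{t,e}(\alpha_j)=0\quad(j\in A_i\setminus A_t),\qquad
\bs\psi_{t,e}(\beta_{e,l})=\bs\lambda_{t,e,l}\quad(l\in[b]).
\end{equation}
This is interpolation at no more than $s+b$ points. In pairwise mode, choose $\bs\psi_{i,e}$ in the same way. In common-key mode, put $\bs\psi_{i,e}=\bs\mu_e-\sum_{t\ne i}\bs\psi_{t,e}$, which satisfies \eqref{psi} for $t=i$ by \eqref{mu}. Define
\[
R_e(x)=\sum_{t\in[E]}\bs\psi_{t,e}(x)\cdot\bs f_t(x).
\]
Server $j\in A_i$ sends $R_1(\alpha_j),\dots,R_a(\alpha_j)$. It can compute these values because the uploads that it lacks have coefficient zero. Hence $\Cd=na/(ab)=n/b$.

In pairwise mode, $\deg R_e\le(s+b-1)+(k_b-1)=n-1$. In common-key mode the same bound holds, because
\[
R_e=\bs\mu_e\cdot\bs f_i+\sum_{t\ne i}\bs\psi_{t,e}\cdot(\bs h_t-\bs h_i).
\]
So Client $i$ can interpolate $R_e$ from its $n$ values and compute
\[
R_e(\beta_{e,l})=\sum_t\Phi_t(\bs f_t)_{e,l}=\sum_t(\bs y_t)_{e,l}=(\bs g_D)_{e,l}.
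\]
This proves \eqref{dec}.

\textbf{Privacy:} We check the conditions of Lemma \ref{sec}. We may enlarge $\cT$ and $\cX$ to sizes $T_h$ and $T_x$, setting $\bs\Delta_t=0$ for any added client. Given $\bs\delta$, take a preimage $(\bs v_t)$ under $\Gamma$. In pairwise mode, set $\bs\Delta_t=Q\bs v_t$ and $\bs\zeta=0$. In common-key mode, where $\cX=\emptyset$, set $\bs\zeta=Q\bs v_1$, $\bs\Delta_1=0$, and $\bs\Delta_t=Q\bs v_t$ for $t\ge2$. In both cases the labels of the tuples $\bs\Delta_t+\bs\zeta$ add up to $\bs\delta$. These tuples are multiples of $Q$, so they vanish at $\alpha_j$ for $j\in\cT$. This completes the proof of Theorem \ref{th3}.

\textbf{Example 1.} The effect of client-specific codes is already visible for $E=3$, $H=4$, $s=1$, $T_h=T_c=1$ and $T_x=0$. Let $\F=\F_5$ and $p=2$, and write the masked gradient \eqref{mask} as $(y_{t,1},y_{t,2})$. The clients send Server $j$ the symbols
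\[
c_{1,j}=y_{1,1}+j\,y_{1,2},\qquad c_{t,j}=y_{t,1}+(j+1)\,y_{t,2}\quad(t=2,3),
\]
and the servers forward what they receive. Any two clients share at least two servers, so every client recovers all the $\bs y_t$, and hence $\bs g_D$.

Given the gradients, $(\bs y_1,\bs y_2,\bs y_3)$ is uniform among the triples with sum $\bs g_D$. Adding a multiple of $(-j,1)$ to $\bs y_1$ and a multiple of $(-j-1,1)$ to $\bs y_2$ does not change what Server $j$ sees. These two vectors span $\F_5^2$, so its view has the same distribution for every value of the gradients. Condition \eqref{P2} holds by Lemma \ref{sec}. The uplink load is $2$, whereas \eqref{old} would require at least $4$.

\textbf{Example 2.} Take $E=4$, $H=6$, $s=1$, $T_h=T_c=2$ and $T_x=0$, as in Example 1 of \cite{liang}. There LCM has worst-case loads $(3,6)$. Theorem \ref{th3} with $b=1,2,3$ gives $(3/2,\,5)$, $(2,\,5/2)$ and $(3,\,5/3)$. By Theorem \ref{th1}, $\Cu^*=3/2$ and $\Cd^*=5/3$.

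\subsection{A Downlink-Optimal Scheme}\label{lps}
We construct one protocol that attains $\LP(\cB)$ for every pattern and every receiver. It combines a network code for the sum with correlated keys, as Xu \emph{et al.} \cite{xu} do for a fixed network. Its uplink load is very large, and it is needed only where Theorem \ref{th3} does not already attain $\Cd^*$.

First fix a pair $(i,m)$, and let $\cB$ be its profile. The program is feasible, since $d_j=1/b^*$ satisfies \eqref{lp1} and \eqref{lp2}. Take a rational optimal solution $d$ and a common denominator $L$. Split an $L\times Ld([n])$ Vandermonde matrix with distinct nodes into blocks $P_1,\dots,P_n$, where $P_j$ has $Ld_j$ columns. Any $L$ of its columns span $\K^L$.

\textbf{Encoding at the clients:} Take $\mathcal Z=\{0\}$, $\mathcal V_t=\bigoplus_{j\in B_t}\K^{Ld_j}$ and $\phi_t(\bs h_t,0)=\sum_{j\in B_t}P_j\bs h_{t,j}$. This map is onto by \eqref{lp1}. Client $t$ sends $\bs h_{t,j}$ to Server $j\in B_t$.

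\textbf{Aggregation:} Server $j$ sends $W_j=\sum_{t:\,j\in B_t}\bs h_{t,j}$. The receiver computes $\sum_jP_jW_j=\sum_t\bs y_t=\bs g_D$, at load $d([n])=\LP(\cB)$.

\textbf{Privacy:} By \eqref{lp2}, the blocks $P_j$ with $j\in(\bigcup_{t\notin\cX}B_t)\setminus\cT$ have at least $L$ columns in total. Write $\bs\delta$ as a combination of these columns, and assign the coefficients of each $P_j$ to one client $t\notin\cX$ with $j\in B_t$. This gives the vectors $\bs\Delta_t$ required by Lemma \ref{sec}.

The clients do not know $m$, so they run this encoder once for every pair $(i,m)$, with independent keys. Under pattern $m$, the servers answer Client $i$ from the copy $(i,m)$ alone. The combined protocol is admissible by Lemma \ref{sec}, and it has $\Cd\le\max_{\cB}\LP(\cB)$.

\section{Conclusion}
We determined the minimum uplink load and the minimum downlink load of multi-server secure aggregation with unreliable links and correlated keys, for any number of exposed clients. The masks that protect the clients from one another also help against the servers, and this lowers the uplink load below the value previously stated to be optimal. Three questions remain open. We have the full trade-off only within a factor of $2$, and only for $T_x=0$ and $E>H-s$, apart from the exact case in Corollary \ref{cor}. We have no closed form for the linear program outside the stated cases. We also do not know whether the common key in Theorem \ref{th3} can be avoided.

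\begin{thebibliography}{99}
\bibitem{bonawitz} K.~Bonawitz \emph{et al.}, ``Practical secure aggregation for privacy-preserving machine learning,'' in \emph{Proc. ACM CCS}, 2017, pp. 1175--1191.
\bibitem{prakash} S.~Prakash, A.~Reisizadeh, R.~Pedarsani, and A.~S. Avestimehr, ``Hierarchical coded gradient aggregation for learning at the edge,'' in \emph{Proc. IEEE ISIT}, 2020, pp. 2616--2621.
\bibitem{sasidharan} B.~Sasidharan and A.~Thomas, ``Coded gradient aggregation: A tradeoff between communication costs at edge nodes and at helper nodes,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~40, no.~3, pp. 761--772, 2022.
\bibitem{krishnan} M.~N. Krishnan, A.~Thomas, and B.~Sasidharan, ``Hierarchical coded gradient aggregation based on layered MDS codes,'' arXiv:2311.14116, 2023.
\bibitem{lu} Q.~Lu, J.~Cheng, W.~Kang, and N.~Liu, ``Capacity of hierarchical secure coded gradient aggregation with straggling communication links,'' arXiv:2412.11496, 2024.
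\bibitem{zhang} X.~Zhang, Z.~Li, K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Fundamental limits of hierarchical secure aggregation with cyclic user association,'' arXiv:2503.04564, 2025.
\bibitem{xu} M.~Xu, X.~Han, K.~Wan, and G.~Ge, ``On hierarchical secure aggregation against relay and user collusion,'' arXiv:2511.20117, 2025.
\bibitem{sun} H.~Sun, ``Secure aggregation with an oblivious server,'' arXiv:2307.13474, 2023.
\bibitem{li} Z.~Li, X.~Zhang, K.~Wan, H.~Sun, M.~Ji, and G.~Caire, ``Optimal rate region for multi-server secure aggregation with user collusion,'' arXiv:2601.06836, 2026.
\bibitem{liang} K.~Liang, S.~Li, M.~Ding, and Y.~Wu, ``Multi-server secure aggregation with unreliable communication links,'' arXiv:2304.07573, 2023.
\bibitem{liangj} K.~Liang, S.~Li, M.~Ding, F.~Tian, and Y.~Wu, ``Privacy-preserving coded schemes for multi-server federated learning with straggling links,'' \emph{IEEE Trans. Inf. Forensics Security}, 2025.
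\bibitem{lcc} Q.~Yu, S.~Li, N.~Raviv, S.~M.~M. Kalan, M.~Soltanolkotabi, and A.~S. Avestimehr, ``Lagrange coded computing: Optimal design for resiliency, security, and privacy,'' in \emph{Proc. AISTATS}, 2019, pp. 1215--1225.
\bibitem{ye} M.~Ye and E.~Abbe, ``Communication-computation efficient gradient coding,'' in \emph{Proc. ICML}, 2018, pp. 5610--5619.
\bibitem{jahani} T.~Jahani-Nezhad and M.~A. Maddah-Ali, ``Optimal communication-computation trade-off in heterogeneous gradient coding,'' arXiv:2103.01589, 2021.
\end{thebibliography}

\appendices

\section{Converse Proof}\label{conv}

All our lower bounds follow from the next lemma.

\begin{lemma}\label{cut}
Fix an admissible protocol and a pattern $m$. Let $\Sigma$ be one of
\[
\Sigma_t=(\bs g_{[E]\setminus\{t\}},\bs r_{[E]}),\qquad
\Sigma_{\cX,\cT}=(\bs g_{\cX},\bs r_{\cX},\mathbf u^{\cT,m}),
\]
where $t\in[E]$, $|\cX|\le T_x$ and $|\cT|\le T_h$. If $V$ consists of $\ell$ symbols of $\F$, and $(\Sigma,V)$ determines all the messages received by some client, then $\ell\ge p$.
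\end{lemma}
\begin{proof}
The gradient $\bs g_t$ is independent of $\Sigma_t$. The tuple $\bs g_{[E]\setminus\cX}$ is independent of $(\bs g_{\cX},\bs r_{\cX})$, so by \eqref{P1} it is independent of $\Sigma_{\cX,\cT}$. In both cases a nonempty set of gradients is uniform given $\Sigma$, and the other gradients are part of $\Sigma$. Hence $\bs g_D$ is uniform given $\Sigma$. By \eqref{dec},
\[
p=\mathsf H(\bs g_D\mid\Sigma)=I(\bs g_D;V\mid\Sigma)\le\ell .\qedhere
\]
\end{proof}

\emph{Uplink load and feasibility.} Take a Client $i$ and sets $B\subseteq A\subseteq[H]$ with $|B|=k$ and $|A|=n$. Consider the pattern
\begin{equation}\label{bad}
A_i=A,\qquad A_t=B\cup([H]\setminus A)\quad(t\ne i).
\end{equation}
The servers in $A\setminus B$ hear only from Client $i$. We apply Lemma \ref{cut} three times. Each time, $V$ is the set of uploads counted in the inequality, and $(\Sigma,V)$ determines $\mathbf u^{A,m}$.

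First, for $t\ne i$, the choice $\Sigma_t$ gives
\begin{equation}\label{u1}
\sum_{j\in B}q_t^j\ge p .
\end{equation}
Second, let $\cT\subseteq A$ have $\min\{T_h,n\}$ elements, of which $\min\{T_h,k\}$ lie in $B$. The choice $\Sigma_{\emptyset,\cT}$ gives
\begin{equation}\label{u2}
\sum_{j\in A\setminus\cT}q_i^j+\sum_{t\ne i}\sum_{j\in B\setminus\cT}q_t^j\ge p .
\end{equation}
Third, if $T_x\ge1$, let $\cX\ni i$ have $T_x$ elements and let $\cT\subseteq B$ have $\min\{T_h,k\}$ elements. The choice $\Sigma_{\cX,\cT}$ gives
\begin{equation}\label{u3}
\sum_{t\notin\cX}\sum_{j\in B\setminus\cT}q_t^j\ge p .
\end{equation}
The numbers of terms in these three sums are
\[
N=k,\qquad N=(n-T_h)^++(E-1)(k-T_h)^+,\qquad N=(E-T_x)(k-T_h)^+ .
\]
An empty sum cannot be at least $p$, which proves necessity in Lemma \ref{feas}.

Each inequality remains valid after any permutation of the clients and any permutation of the servers. Averaging over these permutations gives $N\bar q\ge p$, where $\bar q=\frac1{EH}\sum_{t,j}q_t^j$. Therefore $\Cu\ge H\bar q/p\ge H/N$. This proves the uplink lower bounds of Theorems \ref{th1} and \ref{th2}.

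\emph{Downlink load.} Fix any pattern $m$ and any Client $i$, and put $d_j=d_i^{j,m}/p$ for $j\in A_i$. The servers in $A_i\setminus B_t$ do not hear from Client $t$, so $\Sigma_t$ determines their answers. Lemma \ref{cut}, with $V$ the remaining answers, gives \eqref{lp1}. Likewise, $\Sigma_{\cX,\cT}$ determines the answers of the servers that lie in $\cT$ or outside $\bigcup_{t\notin\cX}B_t$. This gives \eqref{lp2}. Hence $\Cd(m)\ge\LP(\cB)$.

Every profile arises from a pattern: complete each $B_t$ with $n-|B_t|\le s$ servers outside $A_i$. Together with Section \ref{lps}, we obtain
\[
\max_{\cB}\LP(\cB)\le\max_m\inf\Cd(m)\le\inf\Cd\le\max_{\cB}\LP(\cB).
\]

\emph{A joint bound.} If $T_h<k$, then every admissible protocol satisfies
\begin{equation}\label{joint}
\frac sH\,\Cu+\frac{k-T_h}{k}\,\Cd\ge1 .
\end{equation}
To see this, use the pattern \eqref{bad}, with $A\setminus B$ the $s$ servers for which $q_i^j$ is smallest. Let $\cT$ be the $T_h$ servers of $B$ for which $d_i^{j,m}$ is largest. Apply Lemma \ref{cut} to $\Sigma_{\emptyset,\cT}$ and
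\[
V=\big((\bs c_{i,j})_{j\in A\setminus B},\ (W_i^{j,m})_{j\in B\setminus\cT}\big).
\]
The two parts of $V$ have at most $\frac sH\Cu\, p$ and $\frac{k-T_h}{k}\Cd\, p$ symbols, respectively.

\emph{Decoders that use their own key.} Suppose that Client $i$ may use $(\bs g_i,\bs r_i)$. Lemma \ref{cut} still holds for this client with $\Sigma_t$ when $t\ne i$, and with $\Sigma_{\cX,\cT}$ when $i\in\cX$. For $T_x\ge1$, these choices give \eqref{u1}, \eqref{u3}, the constraints \eqref{lp1} with $t\ne i$, and the constraints \eqref{lp2} with $i\in\cX$. The remaining constraints are implied by these, so nothing changes.

For $T_x=0$, the choices $\Sigma_t$ give the lower bounds of Theorem \ref{th1} at $T_h=0$. To attain them for any $T_h$, follow \cite{sun} and add to $\bs g_1$ a uniform pad known to all clients. Run our schemes for $T_h=0$, and let each client subtract the pad. By Appendix \ref{secproof}, the distribution of the uploads depends on the inputs only through their sum. That sum is now uniform for every value of the gradients, so \eqref{P1} holds. Conditioning on the pad shows that \eqref{P2} still holds.

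\section{Proof of Security}\label{secproof}

We prove Lemma \ref{sec}. Fix the values of all gradients and a proper subset $\cX$ of $[E]$, and condition on $\bs r_{\cX}$. The masks shared by two clients outside $\cX$ remain independent and uniform. Their contribution to $(\bs y_t)_{t\notin\cX}$ is a linear map onto the space of tuples with sum zero. Hence $(\bs y_t)_{t\notin\cX}$ is independent of $\bs z$ and uniform among the tuples with sum
\[
\bs\sigma=\sum_{t\notin\cX}\bs g_t+\bs\omega ,
\]
where $\bs\omega$ is a function of $\bs r_{\cX}$. For each $t$, the number of solutions of \eqref{solve} does not depend on $(\bs y_t,\bs z)$. It follows that $((\bs h_t)_{t\notin\cX},\bs z)$ is uniform on
\[
\mathcal S_{\bs\sigma}=\Big\{((\bs h_t)_{t\notin\cX},\bs z):\ \sum_{t\notin\cX}\phi_t(\bs h_t,\bs z)=\bs\sigma\Big\}.
\]
Here $\bs z$ ranges over $\mathcal Z$ if $\cX=\emptyset$, and is fixed by $\bs r_{\cX}$ otherwise. The uploads of the clients in $\cX$ are functions of $(\bs g_{\cX},\bs r_{\cX})$.

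For colluding clients, take $\cX=\mathcal C$; the case $\mathcal C=[E]$ is trivial. By the above, the joint distribution of $\bs r_{\mathcal C}$ and all uploads depends on the gradients only through $\bs g_{\mathcal C}$ and $\sum_{t\notin\mathcal C}\bs g_t$. Both are determined by $(\bs g_{\mathcal C},\bs g_D)$. This proves \eqref{P2}.

For colluding servers, translation by $((\bs\Delta_t)_{t\notin\cX},\bs\zeta)$ is a bijection from $\mathcal S_{\bs\sigma}$ to $\mathcal S_{\bs\sigma+\bs\delta}$, by conditions 1 and 3. By condition 2 and linearity, it leaves all uploads to $\cT$ unchanged. Since $\bs\delta$ is arbitrary, the distribution of these uploads does not depend on $\bs\sigma$. So their joint distribution with $\bs r_{\cX}$ depends on the gradients only through $\bs g_{\cX}$. This proves \eqref{P1}.

Finally, consider several encoders with independent keys. For fixed gradients, the distribution of a coalition's view is the product of its distributions under the individual encoders. Each factor depends only on $(\bs g_{\mathcal C},\bs g_D)$ in the first case, and only on $\bs g_{\cX}$ in the second. The same is then true of the product. \hfill$\square$

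\section{Proof of Lemma \ref{lab}}\label{labproof}

Fix distinct $\alpha_1,\dots,\alpha_H$, and regard the $\beta_{e,l}$ and the coordinates of the $\bs\lambda_{t,e,l}$ as variables. In common-key mode, use the $\bs\mu_e$ as variables in place of the $\bs\lambda_{1,e,l}$, which are then defined by \eqref{mu}. Each requirement of the lemma says that a matrix, whose entries are polynomials in these variables, has rank $ab$.

It suffices to meet each requirement by a separate assignment, in which the $\beta_{e,l}$ need not be distinct. Indeed, each matrix then has an $ab\times ab$ minor that is a nonzero polynomial. Multiply these minors together and by all differences $\beta_{e,l}-\beta_{e',l'}$, with $(e,l)\ne(e',l')$, and $\beta_{e,l}-\alpha_j$. The product is a nonzero polynomial whose degree is bounded in terms of $E$ and $H$. If $|\K|$ exceeds this bound, the product is nonzero at some point, and that point meets all the requirements.

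Below, $\bs\varepsilon_l$ is the $l$th unit vector of $\K^b$. All evaluation points differ from the $\alpha_j$, so $Q$ does not vanish at them.

\emph{Part 1.} For the given $t$, take distinct $\beta_{e,l}$ and $\bs\lambda_{t,e,l}=\bs\varepsilon_l$. This is compatible with \eqref{mu} because $E\ge2$. Column $l$ of $\Phi_t(\bs f)$ then lists the values of the $l$th polynomial of $\bs f$ at $a\le k_b$ distinct points. These values can be prescribed freely.

\emph{Part 2, pairwise mode.} By \eqref{pair}, we can partition $[a]$ into sets $I_t$, $t\notin\cX$, of size at most $k_b-T_h$. Take distinct $\beta_{e,l}$. Put $\bs\lambda_{t,e,l}=\bs\varepsilon_l$ if $e\in I_t$, and $\bs\lambda_{t,e,l}=0$ otherwise. For $e\in I_t$, entry $(e,l)$ of $\Gamma$ is $Q(\beta_{e,l})\,v_{t,l}(\beta_{e,l})$. Each polynomial $v_{t,l}\in\cP_{k_b-T_h}$ is evaluated at no more than $k_b-T_h$ points, so $\Gamma$ is onto.

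\emph{Part 2, common-key mode.} By \eqref{mu}, entry $(e,l)$ of $\Gamma$ is
\[
Q(\beta_{e,l})\Big(\bs\mu_e\cdot\bs v_1(\beta_{e,l})+\sum_{t\ge2}\bs\lambda_{t,e,l}\cdot\bs v_t(\beta_{e,l})\Big).
\]
Let $M=n-T_h$, so that $b\le b^*\le M$. By \eqref{kappa}, we can partition $[a]$ into $I_1=[\min\{a,M\}]$ and sets $I_2,\dots,I_E$ of size at most $(k_b-T_h)^+$.

For $e\in I_t$ with $t\ge2$, put $\bs\mu_e=0$ and choose the points and the vectors $\bs\lambda_{t',e,l}$, $t'\ge2$, as in pairwise mode. These rows depend only on $\bs v_2,\dots,\bs v_E$ and can be prescribed freely.

For $e\in I_1$, put $\bs\lambda_{t,e,l}=0$ for all $t\ge2$, and
\[
\bs\mu_e=(1,\eta_e,\dots,\eta_e^{b-1}),\qquad \beta_{e,l}=\xi_{(e+l)\bmod M},
\]
where the $\eta_e$ are distinct and $\xi_0,\dots,\xi_{M-1}$ are distinct. These rows depend only on $\bs v_1\in\cP_M^b$, whose $M$ values $\bs v_1(\xi_w)\in\K^b$ can be chosen independently. A given point $\xi_w$ occurs at most once in each column, because $|I_1|\le M$. It occurs at most once in each row, because $b\le M$. So $\bs v_1(\xi_w)$ enters at most $b$ entries, through distinct Vandermonde vectors $\bs\mu_e$. These vectors are linearly independent, so those entries can be prescribed freely. Hence $\Gamma$ is onto. \hfill$\square$

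\section{Evaluation of the Linear Program}\label{eval}

The feasible point $d_j=1/b^*$ gives $\LP(\cB)\le n/b^*$ for every profile. We use two facts for the lower bounds.

First, suppose that $d(B\setminus\cT)\ge1$ for all $|\cT|\le T_h$. Removing the $T_h$ largest weights in $B$ shows that
\begin{equation}\label{top}
d(B)\ge\frac{|B|}{|B|-T_h}.
\end{equation}
Second, if $E>n$, there is a profile in which $B_2,\dots,B_{n+1}$ are the $n$ cyclic intervals of length $k$ in $[n]$. For this \emph{cyclic profile},
\begin{equation}\label{cyc}
k\,d([n])=\sum_{t=2}^{n+1}d(B_t).
\end{equation}
By \eqref{lp1}, its value is at least $n/k$.

\emph{The case $T_x=0$.} Constraint \eqref{lp2} and inequality \eqref{top} with $B=[n]$ give $\LP(\cB)\ge n/(n-T_h)$. This equals $n/b^*$ if $T_h\ge s$. If $T_h<s$ and $E>n$, the cyclic profile gives $n/k=n/b^*$.

\emph{The case $T_x=E-1$ and $E>n$.} Use the cyclic profile and $\cX=[E]\setminus\{t\}$. By \eqref{top}, $d(B_t)\ge k/(k-T_h)$ for $2\le t\le n+1$. Then \eqref{cyc} gives $d([n])\ge n/(k-T_h)=n/b^*$.

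\emph{The case $T_x=1$ and $E>n$.} The cyclic profile gives $n/k$. The profile with $B_2=\dots=B_E=[k]$ gives $k/(k-T_h)$, by \eqref{top} and the choice $\cX=\{1\}$. For the upper bound, take any profile, and let $B=\bigcup_{t\ge2}B_t$ and $n'=|B|$, so that $k\le n'\le n$. Put $d_j=1/\min\{k,n'-T_h\}$ on $B$, and $d_j=0$ elsewhere. Every union in \eqref{lp2} contains $B$, so $d$ is feasible. Its value is
\[
\max\Big\{\frac{n'}{k},\frac{n'}{n'-T_h}\Big\}\le\max\Big\{\frac nk,\frac{k}{k-T_h}\Big\}.
\]
This proves the closed forms in Theorems \ref{th1} and \ref{th2}. \hfill$\square$

\section{Proof of Corollary \ref{cor}}\label{corproof}

Put $M=n-T_h$. Suppose first that $2M\le k+1$. Then $M\le k$, so $T_h\ge s$ and $b^*=M$. For $b=M$ we have $k_b\ge M$, and hence $\kappa_b\ge M$. Theorem \ref{th3} therefore gives loads at most
\begin{equation}\label{pt}
(H/M,\ n/M),
\end{equation}
and $n/M=\Cd^*$ by Theorem \ref{th1}. If also $T_h\ge k$, then $H/M=\Cu^*$. This proves part 1.

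For part 2, let $E>n$. By Theorem \ref{th1}, the given protocol has $\Cu\ge H/k$ and $\Cd\ge n/k$. If $2M\ge k+2$, take $b=\lceil k/2\rceil\le b^*$. Then $k_b=\lfloor k/2\rfloor+1\le M$, so $\kappa_b=k_b$, and the loads are at most $(2H/k,\,2n/k)$.

In view of part 1, the remaining case is $2M\le k+1$ and $T_h<k$. Put $\rho=\Cu/H\ge1/k$ and $\theta=M\rho$. If $\theta\ge1$, the pair \eqref{pt} is already at most $(\Cu,\Cd)$. So let $\theta<1$.

For $b=k-T_h$ we have $k_b=T_h+1$, and $\kappa_b=T_h+1$ because $E>n$. Use the protocol for \eqref{pt} on a fraction $\theta$ of the gradient, which is a rational number, and the protocol with $b=k-T_h$ on the rest. The result is admissible by Lemma \ref{sec}. Since $(n+1)\rho\ge1$, we have $1-\theta\le(T_h+1)\rho$. Hence the uplink load is at most
\[
H\Big(\rho+\frac{1-\theta}{T_h+1}\Big)\le 2H\rho=2\Cu .
\]
By \eqref{joint}, the downlink load is
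\[
n\Big(\rho+\frac{1-\theta}{k-T_h}\Big)=\frac{n(1-s\rho)}{k-T_h}\le\frac nk\,\Cd .
\]
Finally, $T_h<k$ gives $s<M\le k$, so $n/k<2$. \hfill$\square$

\end{document}
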